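# Maximum Greatest Lower Bounds for Boolean and Mal'tsev Constraint Languages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zanuttini showed that an affine greatest lower bound of a relation with the maximum number of models can be computed in quasi-polynomial time, whereas the same problem is NP-hard for Horn formulas. We ask which other classes of formulas behave like the affine ones. We consider constraint languages over finite domains that contain the unit constraints, and relations given as lists of size $s$. For every language with a Mal'tsev polymorphism we solve the problem in time $s^{O(\log s)}$, and in time $s^{O(\log\log s)}$ if it also has a majority polymorphism. Under the Exponential Time Hypothesis (ETH), the exponent obtained is optimal up to a constant factor for each of these languages. We also classify all Boolean languages. Finally, under ETH, no tractable language admits time $s^{o(\log\log s)}$, and every positive integer power of $\log s$ is the optimal exponent for some tractable language. The algorithms rest on a structural result: a Mal'tsev relation with $N$ tuples over a fixed domain is determined by $O(\log N)$ of its coordinates.

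## 1 INTRODUCTION

A knowledge base can be approximated from below by a formula that is easy to reason with [20]. When the knowledge base is a relation $R$, the most faithful such approximation is a *maximum greatest lower bound* (maximum GLB): a formula of the chosen class with as many models as possible, all of them in $R$. Computing one is NP-hard for Horn formulas [15]. For affine formulas, Zanuttini [23, Proposition 7] obtains time $|R|^{O(\log |R|)}$, up to a factor polynomial in the number of variables. His algorithm uses the fact that a vector space inside $R$ has a basis of at most $\log|R|$ vectors.

We ask whether this advantage belongs to linear algebra. Which other classes share it, and can some class do better?

The earlier work that we know of treats particular classes. Zanuttini [24] surveys and completes the results for Horn, bijunctive and affine formulas. Bernasconi et al. [4] refine the enumeration of the vector spaces contained in a set, still in time $2^{O(\log^2|R|)}$. On the algebraic side, the standard generalization of affine relations consists of the relations closed under a *Mal'tsev* operation. These cover all languages whose models can be counted in polynomial time, unless FP = #P [6]. An $n$-place Mal'tsev relation has $O(n)$ generators [5, 3], but this only yields time $|R|^{O(n)}$, which is exponential in general. What is needed is a bound in terms of the number of *tuples*.

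After recalling some tools (Section 2), we prove such a bound (Section 3). Over a fixed domain, a Mal'tsev relation with $N$ tuples has $O(\log N)$ generators, and $O(\log\log N)$ if it is also closed under a majority operation. The proof replaces the uniform distribution on a vector space with a canonical, generally nonuniform, distribution. We then give matching reductions (Section 4) and deduce, under ETH, the optimal exponent for every Mal'tsev language (Section 5). Finally we exhibit infinitely many further levels of complexity (Section 6). Throughout, languages contain the unit constraints $x=c$.

For propositional knowledge the answer is complete. Among Horn, dual Horn, bijunctive and affine languages, only the affine ones escape NP-hardness, and they split in two. Under ETH, equations over at most two variables have complexity $s^{\Theta(\log\log s)}$ on inputs of size $s$, and all other affine languages have complexity $s^{\Theta(\log s)}$. Moreover, still under ETH, no tractable language over any finite domain does better than two-variable equations.

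## 2 PRELIMINARIES AND TECHNICAL TOOLS

We fix a domain $D$ with $d\ge2$ elements. Logarithms are in base 2. A *language* $\Gamma$ is a set of relations over $D$ containing all singletons $\{c\}$. A *$\Gamma$-formula* is a conjunction of equalities and constraints from $\Gamma$, in which some variables may be existentially quantified. A relation is *definable* if it is the nonempty set of models of such a formula. For Horn, bijunctive and affine formulas, quantifiers add no expressive power. A language is *tractable* if satisfiability is polynomial for each of its finite subsets.

The problem $\mathrm{MaxGLB}(\Gamma)$ asks for a largest definable subset of a nonempty relation $R\subseteq D^n$, given as a list of size $s=n|R|$. Constants may depend on $\Gamma$. We say that $\Gamma$ *has exponent* $\lambda(s)$ if the problem is solvable in time $s^{O(\lambda(s))}$ and, unless ETH fails, is not solvable in time $s^{o(\lambda(s))}$. Our hardness results already apply to computing the optimal size.

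ETH states that 3-SAT needs time exponential in the number of variables. It excludes:

- quasi-polynomial algorithms for NP-hard problems;
- time $2^{o(t)}$ for 3-colouring graphs with $t$ vertices [13];
- time $2^{o(\ell\log\ell)}$ for subgraph isomorphism between two graphs with $\ell$ vertices each [9].

A *polymorphism* of $\Gamma$ is an operation on $D$ that, applied coordinatewise, preserves every relation of $\Gamma$. A nonempty relation is definable if and only if it is closed under all polymorphisms [10]. Thus the definable relations are the subalgebras of the powers of the algebra $\mathbf A=(D,\mathrm{Pol}\,\Gamma)$. This algebra is idempotent, because of the singletons.

An operation $p$ is *Mal'tsev* if $p(x,y,y)=p(y,y,x)=x$; the basic example is $x\oplus y\oplus z$. A ternary operation is a *majority* operation if it returns $x$ whenever two of its arguments equal $x$. A relation closed under a majority operation consists of all tuples compatible with its projections on at most two coordinates [2].

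The hardness results use three known facts. A *flat* is an affine subspace.

**Fact 1 (Szendrei [21]; Post [18] for two elements)** *Let $B$ be a finite idempotent algebra with $|B|\ge2$ whose proper subalgebras are singletons. One of the following holds.*

*(a) $B$ can be identified with $K^e$, for a finite field $K$, so that the subalgebras of $B^n=(K^n)^e$ are exactly the products of $e$ flats of $K^n$ with the same direction.*

*(b) $B$ is quasi-primal. Then, up to the order of coordinates, each subalgebra of $B^n$ is a product of singletons and of blocks $\{(\sigma_1t,\dots,\sigma_jt):t\in B\}$, where the $\sigma_i$ are permutations of $B$.*

*(c) For some $0\in B$, the relation $\{(x,y)\in B^2:x=0\text{ or }y=0\}$ is a subalgebra, and the operation $x\sqcap y$, equal to $x$ if $x=y$ and to $0$ otherwise, is a term operation.*

*(d) $|B|=2$ and $x\oplus y\oplus z$ is not a term operation.*

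Case (c) summarizes one family in Szendrei's list. Its term operations are the idempotent operations that commute with a permutation group fixing $0$ and preserve the relation "some coordinate is $0$", in one arity at least 2 or in all arities.

**Fact 2** *If $\Gamma$ has a Mal'tsev polymorphism but no majority polymorphism, then some quotient of a subalgebra of $\mathbf A$ is of kind (a).*

Indeed, the variety of $\mathbf A$ is then congruence permutable but not congruence distributive [17], so it admits the affine type [11]. Valeriote [22, Proposition 3.1] then provides an abelian strictly simple quotient of a subalgebra, which is affine since it has a Mal'tsev term.

**Fact 3 ([19], [7, 8])** *A Boolean language preserved by none of $\wedge$, $\vee$, majority and $x\oplus y\oplus z$ defines every nonempty relation. A Boolean language not preserved by $x\oplus y\oplus z$ defines one of $x\vee y$, $\neg x\vee\neg y$ and $x\to y$.*

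We also need three elementary results, which are proved in the appendix. For $P\subseteq K^n$, write $P^*=\{(u,v):u,\ v,\ u-v\in P\}$. Call $P$ *$\ell$-rigid* if it contains no flat of dimension greater than $\ell$, and no two distinct flats of dimension $\ell$ with the same direction. Subsets of an $\ell$-rigid set are $\ell$-rigid.

**Proposition 1** *If $P$ is $\ell$-rigid, then every flat of dimension at least $2\ell$ in $P^*$ equals $W\times W$ for a vector space $W\subseteq P$ of dimension $\ell$.*

**Proposition 2** *The set $\{(a,y)\in K^\ell\times K^\ell:a\cdot y=0\}$ is $\ell$-rigid. So is the set of pairs $(x,y)\in\mathbb F_2^\ell\times\mathbb F_2^\ell$ in which $x$ and $y$ have equally many ones.*

**Proposition 3** *For $m$ a positive multiple of 6, one can construct in time $2^{O(m)}$ at least $\exp(m/36)$ subsets of size $m/2$ of an $m$-element set, any two of which share at most $m/3$ elements.*

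## 3 ALGORITHMS FOR MAL'TSEV LANGUAGES

Adding a vector to a vector space at least doubles its size, which is why bases are short. Mal'tsev relations lack this property.

**Example 1** *On $\{0,1,2\}$, let $p(x,y,z)$ be $x\oplus y\oplus z$ if no argument is 2, the remaining argument if exactly two are 2, and 2 otherwise. This operation is Mal'tsev. It preserves both $\{0,1\}^n$ and $S=\{0,1\}^n\cup\{(2,\dots,2)\}$, which differ by one tuple. Under the uniform distribution on $S$, the event $x_1=2$ is exponentially unlikely.*

We will show that there is always a distribution under which no possible value of a coordinate is unlikely.

### 3.1 A canonical distribution

Let $S$ be a finite set with a Mal'tsev operation $p$. A *congruence* is an equivalence relation on $S$ preserved by $p$. We use two classical properties: congruences permute, that is, $\alpha\vee\beta=\alpha\circ\beta$, and their lattice is modular.

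Take a maximal chain of congruences $\alpha_0<\dots<\alpha_h$, from equality to the total relation. Draw an element of $S$ as follows. Start from the unique $\alpha_h$-class and, for $j=h,\dots,1$, choose uniformly one of the $\alpha_{j-1}$-classes inside the current $\alpha_j$-class. The first part of the next proof follows the pattern of the Jordan–Hölder theorem.

**Proposition 4 (canonical distribution)** *The resulting distribution $\mu$ does not depend on the chain. If a congruence has $m$ classes, then each has probability at least $2^{1-m}$.*

**Proof.** We argue by induction on $|S|$, the case $|S|=1$ being trivial. Consider two chains whose least nontrivial members are $\alpha$ and $\beta$. The first procedure draws an element of $S/\alpha$, then a uniform element of that class. By induction, the first stage does not depend on the chain above $\alpha$. The same holds for $\beta$, which settles the case $\alpha=\beta$.

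Otherwise $\alpha\wedge\beta$ is equality, and $\gamma=\alpha\vee\beta$ covers both $\alpha$ and $\beta$ by modularity. We may thus assume that both chains continue with $\gamma$ and coincide from there on. Inside a $\gamma$-class, each $\alpha$-class meets each $\beta$-class, since the congruences permute. It does so in a single element, since $\alpha\wedge\beta$ is equality. The $\gamma$-class is therefore a grid, and both procedures choose a uniform element of it.

For the second claim, use a chain through the given congruence $\theta$. Let $b_1,\dots,b_j$ be the numbers of choices on the way to one $\theta$-class. The rejected alternatives are disjoint and each contains another $\theta$-class, so $\sum_i(b_i-1)\le m-1$. Since $b\le2^{b-1}$, the probability $\prod_i b_i^{-1}$ is at least $2^{1-m}$. □

In Example 1, $\mu$ gives probability $1/2$ to $(2,\dots,2)$.

### 3.2 Keys and generators

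Now let $S\subseteq D^n$ be nonempty and closed under a Mal'tsev operation $p$. Call a coordinate $i$ *branching* if two tuples of $S$ agree before $i$ and differ at $i$. The branching coordinates form a *key*: the projection of $S$ on them is injective. For an affine Boolean relation there are exactly $\log|S|$ of them.

**Proposition 5 (logarithmic key)** *The number $f$ of branching coordinates satisfies $f\le2^{d-1}\log|S|$.*

**Proof.** Say that $x\in S$ *branches at $i$* if some tuple of $S$ agrees with $x$ before $i$ and differs from it at $i$. Let $b(x)$ be the number of such $i$.

Agreement on the first $i$ coordinates is a congruence $\kappa_i$. Compute $\mu$ with a chain through all the $\kappa_i$. If $x$ branches at $i$, then its path from $\kappa_{i-1}$ to $\kappa_i$ contains a step with at least two choices. Hence $\mu(x)\le2^{-b(x)}$.

Let $i$ be a branching coordinate, witnessed by $u,v\in S$. If $x_i=u_i$, then $p(x,u,v)$ agrees with $x$ before $i$ and has value $v_i$ at $i$, so $x$ branches at $i$. Agreement at coordinate $i$ is a congruence with at most $d$ classes. By Proposition 4, a random $x$ therefore branches at $i$ with probability at least $2^{1-d}$. Since the entropy of $\mu$ is at most $\log|S|$, we get

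$$\log|S|\ \ge\ \mathbb E_\mu\left[\log\frac1{\mu(x)}\right]\ \ge\ \mathbb E_\mu[b(x)]\ \ge\ 2^{1-d}f.\qquad\square$$

We obtain generators from this key in two ways. The first is the compact representation of Bulatov and Dalmau [5]. The second is random sampling, which is used for full powers of an algebra in [16]; here we sample from $\mu$.

**Proposition 6 (generators)** *The relation $S$ is generated under $p$ by at most $1+d^2f$ tuples. If $S$ is also closed under a majority operation, then it is generated under that operation by $O(\log(f+2))$ tuples.*

**Proof.** Start with one tuple of $S$. For each $i$ and $a\ne b$, add two tuples $u,v\in S$ that agree before $i$ and have $u_i=a$ and $v_i=b$, if there are any. This gives at most $1+d^2f$ tuples, as the same pair serves for $(a,b)$ and $(b,a)$.

Let $x\in S$, and suppose that a generated tuple $y$ agrees with $x$ before $i$ but not at $i$. The pair $u,v$ chosen for $(i,y_i,x_i)$ exists, and $p(y,u,v)$ agrees with $x$ up to $i$. By induction, $x$ is generated.

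For the second claim we may assume $f\ge1$. Consider the nonempty events "$x_i=a$ and $x_j=b$", where $i,j$ are branching and possibly equal. There are at most $d^2f^2$ of them, and each has probability at least $2^{1-d^2}$ by Proposition 4. By the union bound, more than $2^{d^2-1}\ln(d^2f^2)$ independent samples meet all of them with positive probability.

Let $S'\subseteq S$ be the majority closure of such a sample. The projections of $S'$ and $S$ on the key have the same unary and binary projections, so they are equal. Projection on the key is injective, hence $S'=S$. □

As in [23], the algorithm now tries all short lists of tuples of $R$. It remains to compute what they generate.

**Proposition 7 (maximum GLB)** *If $\Gamma$ has a Mal'tsev polymorphism, then $\mathrm{MaxGLB}(\Gamma)$ is solvable in time $s^{O(\log s)}$. If $\Gamma$ also has a majority polymorphism, it is solvable in time $s^{O(\log\log s)}$.*

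**Proof.** By [1], some finite sublanguage has the same polymorphisms, so we assume that $\Gamma$ is finite. By Propositions 5 and 6, every definable $S\subseteq R$ is the least definable relation containing some $u^1,\dots,u^g\in R$, where $g=O(\log s)$ in the first case and $g=O(\log\log s)$ in the second.

This least relation is $\{F(u^1,\dots,u^g):F\text{ a $g$-ary polymorphism}\}$. It is defined by the indicator formula of [14], which has one variable for each value of $F$ and $|\rho|^g$ constraints for each $\rho\in\Gamma$. Its size is polynomial in $s$.

Satisfiability of $\Gamma$-formulas is polynomial [5]. Fixing the free variables one at a time therefore lists the relation with polynomial delay. We abandon it at the first tuple outside $R$. Each of the $|R|^g$ lists thus costs polynomial time, and we return the largest surviving relation together with its formula. □

## 4 HARDNESS

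Most of our reductions first build a relation $P$ whose largest definable subsets encode independent choices, then delete the incompatible pairs from $P\times P$. Since projections of definable relations are definable, the following holds.

> (∗) If definable subsets of $P$ have at most $L$ tuples, then a definable subset of $P\times P$ with at least $L^2$ tuples is a product of two definable subsets of size $L$.

The choices will be colourings of groups of vertices, a standard device (see for instance [9]). Suppose that the vertices of a graph are partitioned into groups. A *local colouring* is a map from one group to $\{1,2,3\}$. Two local colourings, possibly equal, *conflict* if they disagree on a vertex or together make an edge monochromatic.

The graph is 3-colourable if and only if we can choose local colourings $\alpha_i,\alpha'_i$ of each group $i$ so that no $\alpha_i$ conflicts with any $\alpha'_j$. Indeed, the case $i=j$ forces $\alpha_i=\alpha'_i$.

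### 4.1 Affine quotients

We store the colouring in the columns of a matrix, and use a quadric to force a largest flat to be the graph of a linear map.

**Proposition 8** *If some quotient of a subalgebra of $\mathbf A$ is of kind (a), then under ETH, $\mathrm{MaxGLB}(\Gamma)$ is not solvable in time $s^{o(\log s)}$.*

**Proof.** Let $\varphi:C\to B=K^e$ be the quotient map. Take a graph $G$, padded to $r^2$ vertices, and split it into $r$ groups of size $r$. Encode the local colourings $\alpha$ of each group by distinct vectors $y_\alpha\in K^{2r}$. Put $\ell=3r$ and $K^\ell=K^r\times K^{2r}$, and let $\varepsilon_i$ be the $i$th unit vector of $K^r$.

Let $P$ consist of the pairs $(a,y)\in K^\ell\times K^\ell$ such that:

- $a\cdot y=0$;
- if $a=0$, then $y=0$;
- if $a=(\varepsilon_i,0)$, then $y=(0,y_\alpha)$ for a local colouring $\alpha$ of group $i$. We call this pair $w_\alpha$.

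Obtain $R_0\subseteq K^{4\ell}$ from $P^*$ by deleting $(w_\alpha,w_{\alpha'})$ whenever $\alpha$ and $\alpha'$ conflict. We claim that $R_0$ contains a flat of dimension at least $2\ell$ if and only if $G$ is 3-colourable.

Given a proper colouring, let the $i$th column of a $2r\times r$ matrix $Y$ encode its restriction to group $i$. Set $X(a',a'')=(-Y^{\mathsf T}a'',Ya')$. Then $a\cdot Xa=0$ for all $a$, so the graph $W$ of $X$ lies in $P$, and $W\times W\subseteq R_0$.

Conversely, by Propositions 1 and 2, such a flat is $W\times W$ for a vector space $W\subseteq P$ of dimension $\ell$. The second condition makes the projection $(a,y)\mapsto a$ injective on $W$, hence onto $K^\ell$. So $W$ contains some $w_\alpha$ for each group, and none of these colourings conflict. This proves the claim.

We now transfer the instance to $\Gamma$. Put $n=4\ell$, and let $\delta$ be the largest dimension of a flat in $R_0$. By (a), a largest subalgebra of $B^n$ inside $R_0^e$ has $|B|^\delta$ elements.

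The fibres of $\varphi$ may have unequal sizes, so we balance them. For $x\in B^n$, let $x^+=(x_i+b)_{i\le n,\,b\in B}$. The graph of a translation is a subalgebra by (a), so $x\mapsto x^+$ is an injective homomorphism. Every $x^+$ has exactly $\omega^n$ preimages under $\varphi$, where $\omega=\prod_{b\in B}|\varphi^{-1}(b)|$. Let

$$R=\{z\in C^{n|B|}:\varphi(z)=x^+\text{ for some }x\in R_0^e\}.$$

Images and preimages of subalgebras are subalgebras, so the optimum for $R$ is $\omega^n|B|^\delta$. The relation $R$ has size $2^{O(r)}$ and is built in time $2^{O(r)}$. Time $s^{o(\log s)}$ would therefore decide 3-colourability in time $2^{o(r^2)}$. □

### 4.2 Quasi-primal subalgebras

Here the largest definable subsets will encode permutations.

**Proposition 9** *If $\mathbf A$ has a subalgebra $B$ of kind (b), then under ETH, $\mathrm{MaxGLB}(\Gamma)$ is not solvable in time $s^{o(\log\log s)}$.*

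**Proof.** Name two elements of $B$ as $0$ and $1$, and let $G,H$ be graphs on $\{1,\dots,\ell\}$. Let $P$ consist of the pairs $(x,y)\in B^\ell\times B^\ell$ such that:

- $y$ is a rearrangement of $x$;
- if $x$ is the indicator vector of an edge of $G$, then $y$ is that of an edge of $H$.

For a permutation $\pi$, the relation $S_\pi=\{(x,y)\in B^{2\ell}:y_{\pi(i)}=x_i\text{ for all }i\}$ is definable and has $|B|^\ell$ tuples. It lies in $P$ exactly when $\pi$ embeds $G$ into $H$.

Conversely, let $S\subseteq P$ be definable with $|S|\ge|B|^\ell$. If $|B|=2$, assume also that $S$ contains the zero tuple. We show that $S$ is some $S_\pi$.

By (b), $S$ has at least $\ell$ blocks. Varying the parameter $t$ of one block must preserve the equality of the multisets of entries of $x$ and $y$. Hence no block has a single coordinate, so there are exactly $\ell$ blocks, each with two coordinates.

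If both coordinates of a block lay on the same side, the multiset $\{\sigma_1t,\sigma_2t\}$ would not depend on $t$. This forces $|B|=2$ and $\sigma_1t\ne\sigma_2t$ for all $t$, which the zero tuple excludes. So every block has one coordinate on each side. Then the difference of the indicator vectors of $\sigma_1t$ and $\sigma_2t$ in $\mathbb Z^B$ does not depend on $t$. Its sum over $t$ is zero, so $\sigma_1=\sigma_2$. Thus $S=S_\pi$ for some $\pi$.

If $|B|\ge3$, take $R=P$. Its optimum reaches $|B|^\ell$ exactly when $G$ embeds into $H$.

If $|B|=2$, identify $B$ with $\mathbb F_2$ and take $R=P^*$. An embedding gives $S_\pi\times S_\pi\subseteq R$, of size $4^\ell$. Conversely, definable subsets of $R$ are flats by (b). By Propositions 1 and 2, one of size at least $4^\ell$ is $W\times W$, where $W\subseteq P$ is definable, contains zero and has $2^\ell$ tuples. So $W=S_\pi$ for an embedding $\pi$.

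In both cases $R$ is built in time $2^{O(\ell)}$. Time $s^{o(\log\log s)}$ would solve subgraph isomorphism in time $2^{o(\ell\log\ell)}$. □

### 4.3 NP-hard cases

One reduction covers the remaining cases that we need, including the known case of Horn formulas [15].

**Proposition 10** *Suppose that $\mathbf A$ has a subalgebra $B$ that is either of kind (c), or of kind (d) with one of $\wedge$, $\vee$ and majority as a term operation. Then $\mathrm{MaxGLB}(\Gamma)$ is NP-hard.*

**Proof.** In case (c), name a nonzero element $1$. In case (d), apply Fact 3 to the definable relations over $B$, and exchange $0$ and $1$ if necessary. Then either "$x=0$ or $y=0$" is definable on $B$ (the *star* case), or $B=\{0,1\}$ and $x\to y$ is definable (the *chain* case).

Let $G$ have $t\ge2$ vertices, each forming its own group. We use $t$ triples of coordinates. For a vertex $i$, a colour $c$ and $b\in B\setminus\{0\}$, define $w_{i,c,b}$ as follows:

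- its $i$th triple has $0$ at position $c$ and $b$ at the other two positions;
- its later triples are $000$;
- its earlier triples are $000$ in the star case and $111$ in the chain case.

Let $P$ consist of these tuples and the zero tuple, and put $L=1+t(|B|-1)\ge3$.

For any assignment $c$ of colours, the zero tuple and the tuples $w_{i,c(i),b}$ form a relation $S_c$ of size $L$. In the star case it is defined on $B$ by unit constraints, equalities and constraints "$x=0$ or $y=0$". In the chain case it is a sublattice of the Boolean cube, so it is defined by unit constraints and implications.

Suppose that a definable subset of $P$ contains $u=w_{i,c,b}$ and $v=w_{i,c',b}$ with $c\neq c'$, and a third tuple $x$. Then it contains one of $u\sqcap v$ (which is $u\wedge v$ in the Boolean case), $u\vee v$ and $\mathrm{maj}(u,v,x)$. This tuple agrees with $u$ outside triple $i$, and has one or three nonzero entries in triple $i$. It is thus nonzero and has no triple with exactly two nonzero entries, so it is not in $P$, a contradiction.

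Hence definable subsets of $P$ have at most $L$ tuples, and those of size $L$ contain some $w_{i,c,1}$ for every $i$. Obtain $R$ from $P\times P$ by deleting the pairs $(w_{i,c,1},w_{j,c',1})$ that represent conflicting colourings. A proper colouring $c$ gives $S_c\times S_c\subseteq R$. By (∗), the optimum reaches $L^2$ only if $G$ is 3-colourable. □

## 5 CLASSIFICATION

We can now answer our question. Recall that the optimality of an exponent is conditional on ETH.

**Proposition 11 (Mal'tsev languages)** *A language with a Mal'tsev polymorphism, over any finite domain, has exponent $\log\log s$ if it has a majority polymorphism, and exponent $\log s$ otherwise.*

**Proof.** The algorithms are those of Proposition 7. Without a majority polymorphism, Fact 2 and Proposition 8 give optimality.

In the other case, take a subalgebra $B$ of $\mathbf A$ that is minimal among those with at least two elements. It is not of kind (c) or (d), since a Mal'tsev operation preserves neither "$x=0$ or $y=0$" nor any of the three relations in Fact 3. So Proposition 8 or 9 excludes time $s^{o(\log\log s)}$. □

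**Proposition 12 (Boolean languages)** *Let $\Gamma$ be a Boolean language.*

1. *If its relations are described by linear equations over at most two variables, it has exponent $\log\log s$.*
2. *If it is affine but not of this form, it has exponent $\log s$.*
3. *If it is Horn, dual Horn or bijunctive, but not affine, then $\mathrm{MaxGLB}(\Gamma)$ is NP-hard.*
4. *Otherwise every nonempty relation is its own maximum GLB, and satisfiability of $\Gamma$-formulas is NP-hard.*

**Proof.** The affine relations closed under majority are exactly those described by equations over at most two variables [8]. So items 1 and 2 follow from Proposition 11. Item 3 is Proposition 10, and item 4 is Fact 3. □

The same reductions show that enlarging the domain cannot improve on item 1.

**Proposition 13 (tractable languages)** *Under ETH, there is no tractable language $\Gamma$ for which $\mathrm{MaxGLB}(\Gamma)$ is solvable in time $s^{o(\log\log s)}$.*

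**Proof.** Apply Fact 1 to a minimal subalgebra $B$ with at least two elements. Propositions 8, 9 and 10 cover every case but one: $|B|=2$ and none of the four operations in Fact 3 is a term operation. In that case every nonempty relation over $B$ is definable, so 3-SAT reduces to satisfiability over a finite subset of $\Gamma$. Under ETH, this contradicts tractability. □

## 6 AN INFINITE HIERARCHY

Over larger domains, a Mal'tsev polymorphism is no longer necessary for a tractable language to admit a quasi-polynomial algorithm, and new exponents appear. For $k\ge2$, let $\Gamma_k$ be the language over $\{0,\dots,k\}$ consisting of the singletons and

$$\rho=\{x\in\{0,1\}\times\{0,2\}\times\dots\times\{0,k\}:\ x_j=0\text{ for some }j\}.$$

It is tractable: propagate the unit constraints along the equalities, set all other variables to $0$, and test this assignment. It defines $\{(1,0),(0,0),(0,2)\}$, so it has no Mal'tsev polymorphism.

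We first put satisfiable $\Gamma_k$-formulas in *normal form*. Merge the variables linked by equalities, choosing a free representative when possible. Substitute the variables that are constant over all satisfying assignments. A remaining variable that occurs at position $j$ of $\rho$ has *type* $j$, meaning that it is restricted to $\{0,j\}$. It cannot have two types, since it would then be constant.

Apart from types, each constraint is now either void or an *exclusion*: it says that some variable in a set $Y$ is $0$, where $Y$ consists of at least two variables of pairwise distinct types. Finally, the remaining quantified variables can all be set to $0$. Thus every definable relation is described without quantifiers by equalities, unit constraints, types and exclusions.

**Proposition 14 (hierarchy)** *For every $k\ge2$, the tractable language $\Gamma_k$ has exponent $(\log s)^{k-1}$.*

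**Proof.** *Algorithm.* Let $S\subseteq R$ be definable, with $f$ nonconstant representative variables in normal form. At least $f/(k+1)$ of them have the same type, or all have no type. These are unconstrained apart from their type when the others are $0$, so $f\le(k+1)\log|R|$.

Each representative can be the only nonzero one. So their columns in $S$, together with the $k+1$ constant columns, are pairwise distinct. Some $f+k$ tuples of $S$ already distinguish these columns, and hence determine all equalities and unit constraints.

We try all choices of these tuples, and all $2^{O(f^k)}$ choices of types and exclusions. For each choice we list the at most $(k+1)^f$ models and test whether they lie in $R$. The total time is $2^{O(\log^ks)}$.

*Reduction.* Take a graph $G$, padded to $r^k$ vertices, and put $m=72kr$. Use a set $V_j$ of $r$ variables with values in $\{0,j\}$ for each $j<k$, and a set $Z$ of $m$ variables with values in $\{0,k\}$. Identify a tuple with its support $(T,U)$, where $T\subseteq\bigcup_jV_j$ and $U\subseteq Z$.

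Call $T$ *short* if it misses some $V_j$, a *transversal* if it has exactly one element in each $V_j$, and *long* otherwise. Set $h(T)=m$, $m/2$ and $m/3$ in these three cases respectively.

Split $G$ into groups of size $r$ indexed by the $r^{k-1}$ transversals. There are $r^{k-1}3^r\le\exp(m/36)$ local colourings $\alpha$. Assign to them distinct sets $U_\alpha\subseteq Z$ from Proposition 3, and write $w_\alpha=(T,U_\alpha)$ when $\alpha$ colours group $T$. Let $P$ consist of the tuples $(T,U)$ such that one of the following holds:

- $T$ is short;
- $T$ is a transversal and $U\subseteq U_\alpha$ for some local colouring $\alpha$ of group $T$;
- $T$ is long and $|U|\le m/3$.

Obtain $R$ from $P\times P$ by deleting $(w_\alpha,w_{\alpha'})$ whenever $\alpha$ and $\alpha'$ conflict. Put $L=\sum_{T\text{ not long}}2^{h(T)}$. We show that the optimum reaches $L^2$ if and only if $G$ is 3-colourable. As $R$ is built in time $2^{O(r)}$, this excludes time $s^{o((\log s)^{k-1})}$ under ETH.

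*From a colouring to a GLB.* Let $\alpha_T$ be the restrictions of a proper colouring. Define $S_0$ by the types and the exclusions $T\cup\{z\}$, for all transversals $T$ and $z\in Z\setminus U_{\alpha_T}$. A long set contains two transversals, whose sets $U_\alpha$ share at most $m/3$ elements, so $S_0\subseteq P$. Moreover $|S_0|\ge L$, and the only tuples $w_\alpha$ in $S_0$ are the $w_{\alpha_T}$. Hence $S_0\times S_0\subseteq R$.

*From a GLB to a colouring.* Let $S\subseteq R$ be definable with $|S|\ge L^2$. The *fibre* of $(T,T')$ is the set of pairs $(U,U')$ with $(T,U,T',U')\in S$.

Consider the binary operation that returns $x$ on $(x,x)$, returns $k$ on $(0,k)$ and $(k,0)$, and returns $0$ otherwise. It is a polymorphism of $\Gamma_k$, so fibres are closed under union. A nonempty fibre therefore has a largest member $(U,U')$, and its size is at most $2^{|U|+|U'|}\le2^{h(T)+h(T')}$.

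The fibres involving a long set contain in total at most

$$2^{2(k-1)r}\,2^{4m/3}<2^{3m/2-1}$$

tuples. The bounds $2^{h(T)+h(T')}$ of the other fibres sum to $L^2$, so each of those fibres falls short of its bound by less than $2^{3m/2-1}$.

If one of $T,T'$ is short and the other is not long, the bound is at least $2^{3m/2}$. The fibre then has more than half that size, and its largest member has $|U|=h(T)$ and $|U'|=h(T')$. Thus $S$ contains:

1. $(T,Z,T',Z)$, for all short $T,T'$;
2. $(w_{\alpha_T},\emptyset,Z)$ and $(\emptyset,Z,w_{\alpha'_T})$, for each transversal $T$ and some local colourings $\alpha_T,\alpha'_T$ of its group.

These tuples show that no variable with values in $\{0,j\}$, $j<k$, is constant on $S$ or always equal to another variable. The same holds for the other $2m$ variables, since the fibre of $(\emptyset,\emptyset)$ has more than $2^{2m-1}$ members. So the normal form of $S$ consists of types and exclusions only.

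Let $T,T'$ be transversals, and suppose that $x=(w_{\alpha_T},w_{\alpha'_{T'}})$ is not in $S$. Then its support contains an exclusion $Y$, which has at most one variable of each type. If $Y$ contains all of $T$ in the first half, it avoids $T'$ in the second, and so lies in the support of $(w_{\alpha_T},\emptyset,Z)$. The case where it contains $T'$ is symmetric. Otherwise it lies in the support of a tuple from item 1. In each case a tuple of $S$ violates $Y$, a contradiction.

Hence $x\in S\subseteq R$. No $\alpha_T$ conflicts with any $\alpha'_{T'}$, and $G$ is 3-colourable. □

## 7 CONCLUSION

The quasi-polynomial algorithm for affine GLBs does not depend on vector spaces. It extends to all Mal'tsev languages, because their relations have keys of logarithmic size. Under ETH these languages have exactly two exponents, $\log\log s$ and $\log s$, and the first is the best that any tractable language can achieve. In the Boolean case, every other Horn, dual Horn or bijunctive language leads to an NP-hard problem.

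We have not classified the languages without a Mal'tsev polymorphism over three or more elements. Proposition 14 shows that, under ETH, a classification over all finite domains has infinitely many cases. We do not know whether the problem is always either quasi-polynomial or NP-hard.

## APPENDIX

**Proof of Proposition 1.** Let $F\subseteq P^*$ be a flat of dimension at least $2\ell$. Its projections $F_1,F_2$ are flats in $P$, so both have dimension $\ell$ and $F=F_1\times F_2$. Hence the flat $F_1-F_2$ lies in $P$. Its direction is the sum of the directions of $F_1$ and $F_2$, and has dimension at most $\ell$. The three flats therefore have the same direction, and they coincide by rigidity. Since $F_1-F_1$ contains $0$, this flat is a vector space. □

**Proof of Proposition 2.** Let $Q(a,y)=a\cdot y$. The bilinear form $\langle u,v\rangle=Q(u+v)-Q(u)-Q(v)$ is nondegenerate on $K^{2\ell}$ in every characteristic. If $Q$ vanishes on a flat $z+W$, then for $u,v\in W$,

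$$\langle u,v\rangle=Q(z+u+v)-Q(z+u)-Q(z+v)+Q(z)=0.$$

Thus $W\subseteq W^\perp$ and $\dim W\le\ell$. If $\dim W=\ell$ and $Q$ also vanishes on $z'+W$, then $\langle z,u\rangle=-Q(u)=\langle z',u\rangle$ for all $u\in W$. So $z-z'\in W^\perp=W$, and the two flats are equal.

For the second set, complementing $y$ is a translation after which all tuples have exactly $\ell$ ones. A flat of dimension $j$ projects onto $\mathbb F_2^j$ on some $j$ coordinates, so it contains a tuple with at least $j$ ones. Hence $j\le\ell$. Over $\mathbb F_2$, two distinct flats of dimension $\ell$ with the same direction would together form a flat of dimension $\ell+1$. □

**Proof of Proposition 3.** Fix a set of size $m/2$. By Hoeffding's inequality for sampling without replacement [12], a uniformly random set of size $m/2$ shares more than $m/3$ elements with it with probability at most

$$\exp\left(-\frac{2(m/12)^2}{m/2}\right)=\exp(-m/36).$$

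Scan all sets of size $m/2$, and keep each one that is compatible with those already kept. Each kept set rules out at most this fraction of the candidates, itself included, so at least $\exp(m/36)$ sets are kept. □
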